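# LOWER BOUNDS FOR RANDOMIZED ADAPTATION OF BLOCK PENALTIES IN THE ALTERNATING DIRECTIONS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-adaptive alternating directions method of He, Wang and Yang keeps one penalty for each of $l$ constraint blocks. In their experiments its cost hardly changes when the initial penalties are spread over $[10^{-p},10^p]$. We study how much of this insensitivity can be guaranteed. Suppose that a global error bound with constant 2 holds in the norm of some unknown block penalty in this range, so that this fixed penalty gives linear convergence with an absolute factor. We consider all deterministic and randomized methods that access the feasible sets through projections and subproblems with arbitrary positive definite penalty matrices, and whose queries and output are bounded independently of the dimension. For fixed $l$ and blocks of large dimension, reducing the distance to the solution set by a factor 4 takes $\Omega((p/\log p)^l)$ calls in the worst case for affine monotone variational inequalities. It takes $\Omega((p/\log p)^{l-1})$ calls for the intersection of two polyhedra. A rule that walks through a grid of penalties attains both exponents (the second for $l\ge2$). For $l\ge150p$ the worst-case cost is $\Theta(10^p)$, which is attained without adapting the penalty.

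*Key words:* Monotone variational inequalities, Alternating directions method, Self-adaptive penalties, Randomized oracle complexity.

## 1. Introduction

A separable monotone variational inequality asks for $x^*\in\mathcal X$, $y^*\in\mathcal Y$ and $\lambda^*\in\mathbb R^r$ such that

$$
(x-x^*)^T(f(x^*)-A^T\lambda^*)\ge0,\quad (y-y^*)^T(g(y^*)-B^T\lambda^*)\ge0,\quad Ax^*+By^*=b \tag{1}
$$

for all $x\in\mathcal X$ and $y\in\mathcal Y$. Here $\mathcal X,\mathcal Y$ are closed convex sets and $f,g$ are continuous monotone mappings. Extending [3] and [8], He, Wang and Yang [5] studied the following alternating directions method, called MADM. It finds $x^{k+1}\in\mathcal X$, $y^{k+1}\in\mathcal Y$ and $\lambda^{k+1}$ from

$$
(x-x^{k+1})^T\big(f(x^{k+1})-A^T[\lambda^k-H_k(Ax^{k+1}+By^k-b)]\big)\ge0,\quad\forall x\in\mathcal X, \tag{2}
$$

$$
(y-y^{k+1})^T\big(g(y^{k+1})-B^T[\lambda^k-H_k(Ax^{k+1}+By^{k+1}-b)]\big)\ge0,\quad\forall y\in\mathcal Y, \tag{3}
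$$

$$
\lambda^{k+1}=\lambda^k-\gamma H_k(Ax^{k+1}+By^{k+1}-b). \tag{4}
$$

They proved that the residual tends to zero if $0<\gamma<(1+\sqrt5)/2$ and the symmetric positive definite (spd) penalty matrices satisfy

$$
(1+\eta_k)^{-1}H_k\preceq H_{k+1}\preceq(1+\eta_k)H_k,\qquad \eta_k\ge0,\quad\sum\eta_k<\infty. \tag{5}
$$

They also proposed a rule that adjusts each entry of a *block penalty* $\operatorname{diag}(\beta_1I,\dots,\beta_lI)$ separately. In Table 2 of [5], with $l=75$ and initial penalties drawn from $(10^{-p},10^p)$, the iteration count grows only from 85 to 111 as $p$ goes from 1 to 10.

That table suggests a stronger theorem. Scale the constraints so that $H_0=I$, and suppose that some unknown block penalty with entries in $[10^{-p},10^p]$ makes the method converge fast. Can a self-adaptive rule always do nearly as well, for example at a cost polynomial in $l$ and $p$?

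There is a positive result of this kind for gradient descent. Kunstner et al. [9] compete with the best diagonal preconditioner at a polynomial overhead, using cutting planes in the space of preconditioners. For alternating directions methods, Giselsson and Boyd [4] select a metric from known curvature bounds, and further adaptive rules appear in [1, 6, 18]. Xiao and Razaviyayn [17] prove regret bounds for a scalar penalty on surrogate losses, but their comparison with the trajectory of a fixed penalty needs an additional stability assumption.

The lower bounds in [2, 13] concern particular iterations, and oracle lower bounds for fixed-point, proximal and projection methods are given in [14, 16, 19]. We know of no published lower bound for randomized methods that compete with an unknown block penalty.

In this paper we answer the question negatively, for methods whose queries and output are bounded independently of the dimension. Given $N$ sufficiently separated block penalties, we construct $N$ pairs of polyhedra in a space of large dimension. The $s$-th penalty solves the $s$-th intersection problem at an absolute linear rate. Nevertheless, one subproblem can exclude at most one value of $s$, whatever penalty matrix it uses. As a result, for fixed $l$, randomization, full penalty matrices, restarts and extrapolation together improve on a search through a grid by at most a power of $\log p$.

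Three ingredients come from earlier work. Chains of constraints in a hidden orthonormal frame are standard in oracle complexity [12, 16]. Points outside a convex set whose connecting segments meet the set are used as *hiding sets* by Kaibel and Weltge [7]. Our passage from feasibility problems to variational inequalities is Spingarn's partial inverse [15].

We write $\mathcal N_P(z)$ for the normal cone of $P$ at $z$, which is empty if $z\notin P$. The vector of ones is $\mathbf 1$, and vector inequalities are componentwise. For an spd matrix $H$ let $\|z\|_H^2=z^THz$. For a pair $w=(z,\lambda)$ let $\|w\|_H^2=\|z\|_H^2+\|\lambda\|_{H^{-1}}^2$. Norms and distances without a subscript are Euclidean. For $p\ge1$, the set of block penalties with $10^{-p}\le\beta_i\le10^p$ is denoted by $\mathcal D(l,p)$.

## 2. The General Structure of Adaptive Methods

We describe problem (1) by the sets

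$$
\begin{aligned}
\mathcal F&=\{(Ax,\lambda)\mid A^T\lambda-f(x)\in\mathcal N_{\mathcal X}(x)\},\\
\mathcal G&=\{(b-By,\lambda)\mid B^T\lambda-g(y)\in\mathcal N_{\mathcal Y}(y)\}.
\end{aligned}
$$

The elements of $\mathcal S=\mathcal F\cap\mathcal G$ are the pairs $(Ax^*,\lambda^*)$ that come from solutions of (1).

Let $H$ be spd and $q\in\mathbb R^r$. The *$x$-subproblem* asks for an $x$ that gives a point $(z,\lambda)\in\mathcal F$ with $\lambda+Hz=q$. The *$y$-subproblem* asks for a $y$ that gives a point $(z,\lambda)\in\mathcal G$ with $\lambda-Hz=q$. With $z^k=b-By^k$, steps (2) and (3) are the cases $q=\lambda^k+H_kz^k$ and $q=\lambda^k-H_kAx^{k+1}$.

**Assumption A.** The set $\mathcal S$ is nonempty, and both subproblems are solvable for all $H$ and $q$.

**Assumption B.** Some $D\in\mathcal D(l,p)$ is *good*, which means that

$$
\operatorname{dist}_D(w,\mathcal S)\le2\|w-\hat w\|_D,\qquad\forall\,w\in\mathcal G,\ \hat w\in\mathcal F. \tag{6}
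$$

To see what a good penalty achieves, we recall the Douglas–Rachford description of the method (cf. [11]). Fix $H$ and put $w_\pm=(H^{1/2}z\pm H^{-1/2}\lambda)/\sqrt2$. Then

$$
\|w_+\|^2+\|w_-\|^2=\|w\|_H^2,\qquad\|w_+\|^2-\|w_-\|^2=2z^T\lambda .
$$

By monotonicity and Assumption A, $\mathcal F$ is the graph $w_-=\Phi(w_+)$ and $\mathcal G$ is the graph $w_+=\Psi(w_-)$ of nonexpansive maps $\Phi,\Psi$ on $\mathbb R^r$.

Let $\gamma=1$, $H_k=H$ and $w^k=(z^k,\lambda^k)$. Step (2) produces $\hat w^k\in\mathcal F$, and (3)–(4) produce $w^{k+1}\in\mathcal G$, where

$$
\hat w^k_+=w^k_+,\qquad w^{k+1}_-=\tfrac12(w^k_-+\hat w^k_-). \tag{7}
$$

Put $\rho_k=\|w^k-\hat w^k\|_{H_k}=\sqrt2\,\|Ax^{k+1}-z^k\|_{H_k}$. For $w^*\in\mathcal S$ we obtain

$$
\begin{aligned}
\|w^{k+1}-w^*\|_H^2&\le2\|w_-^{k+1}-w_-^*\|^2\\
&=\|w^k_--w^*_-\|^2+\|\hat w^k_--w^*_-\|^2-\tfrac12\rho_k^2\le\|w^k-w^*\|_H^2-\tfrac12\rho_k^2 .
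\end{aligned}\tag{8}
$$

Hence the fixed good penalty $H_k\equiv D$ gives, from every starting point,

$$
\operatorname{dist}_D^2(w^{k+1},\mathcal S)\le\tfrac78\operatorname{dist}_D^2(w^k,\mathcal S),\qquad k\ge1. \tag{9}
$$

Our lower bounds apply to the following scheme, which is not told $D$.

**General Adaptive Method with $T$ Calls**

**Step 0.** The data $f,g,A,B,b$, the blocks and $p$ are given. Draw a random seed.

**Step 1.** Repeat $T$ times. As a measurable function of the seed and the previous answers, make one *call*: either solve one subproblem with any spd matrix $H$ and any $q$, or project any vector $q$ onto $\mathcal X$ or $\mathcal Y$.

**Step 2.** As a measurable function of the seed and the answers, output a pair $w$.

The method *succeeds* if $\operatorname{dist}(w,\mathcal S)\le\frac14\operatorname{dist}(0,\mathcal S)$. It is *bounded* if all the quantities $\|H\|$, $\|H^{-1}\|$, $\|q\|$ and $\|w\|$ are at most some $R$. This number may depend arbitrarily on $l$, $p$, $T$ and an upper bound for $\operatorname{dist}(0,\mathcal S)$, but not on the dimension.

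**Remark 1.** The scheme does not require (5), and its matrices need not be block penalties. Projections are included because the rule and the stopping test of [5] use them. MADM started at $w^0=0$ with $H_0\in\mathcal D(l,p)$ is bounded under every rule that obeys (5) with a given sequence $\{\eta_k\}$, since $\Phi$ and $\Psi$ are nonexpansive.

**Remark 2.** For $D\in\mathcal D(l,p)$ we have $10^{-p/2}\|w\|\le\|w\|_D\le10^{p/2}\|w\|$. By (8) and (9), a method that knows a good penalty succeeds with $O(p)$ calls, for every $l$ and in every dimension.

## 3. Some Preparations for the Lower Bounds

Let $P,Q\subset\mathbb R^{Ld}$ be intersecting polyhedra, where the space consists of $L$ blocks of size $d$. We associate two problems with them.

*Problem I* is the linear feasibility problem with $l=L$ blocks and

$$
\mathcal X=P,\quad\mathcal Y=Q,\quad f=g=0,\quad A=I,\quad B=-I,\quad b=0 .
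$$

Here $\mathcal F=\{(z,\lambda)\mid\lambda\in\mathcal N_P(z)\}$ and $\mathcal G=\{(z,\lambda)\mid-\lambda\in\mathcal N_Q(z)\}$.

*Problem II* is defined when $L=2l$. Split $z=(z_1,z_2)$ into two halves of $l$ blocks each, and put

$$
\mathcal X=P\times\mathbb R^{ld},\quad\mathcal Y=Q\times\mathbb R^{ld},\quad f(z_1,z_2,\pi)=(0,-\pi,z_2),\quad A(z_1,z_2,\pi)=(z_1,\pi),
$$

with $g=-f$, $B=-A$ and $b=0$. The maps $f$ and $g$ are linear and skew, so this is an affine monotone variational inequality. Its $i$-th constraint block consists of the $i$-th blocks of $z_1$ and $\pi$.

An *inquiry* about $P$ consists of a vector $a$ and a positive definite matrix $G$, not necessarily symmetric. Its answer is the unique $z\in P$ with $a-Gz\in\mathcal N_P(z)$. Inquiries about $Q$ are defined in the same way.

**Lemma 1.** *(a) Exchanging $z_2$ and $\lambda_2$ maps the sets $\mathcal F,\mathcal G,\mathcal S$ of Problem I onto those of Problem II and preserves the Euclidean norm. If the penalty with entries $\beta_1,\dots,\beta_l,\beta_1^{-1},\dots,\beta_l^{-1}$ is good for Problem I, then the penalty with entries $\beta_1,\dots,\beta_l$ is good for Problem II.*

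*(b) In both problems every call can be answered by one inquiry. In particular, Assumption A holds. If the call obeys the bound $R$, then for some $R_1$ depending only on $R$,*

$$
\|a\|,\ \|G\|\le R_1,\qquad z^TGz\ge\|z\|^2/R_1\quad\forall z. \tag{10}
$$

*Proof.* In Problem II we have $A^T\lambda-f(x)=(\lambda_1,\pi,\lambda_2-z_2)$. Thus $\mathcal F$ consists of the points $((z_1,\pi),(\lambda_1,z_2))$ with $(\lambda_1,\pi)\in\mathcal N_P(z)$. Likewise $\mathcal G$ consists of those with $-(\lambda_1,\pi)\in\mathcal N_Q(z)$. The exchange also identifies the two weighted norms, which proves (a).

Part (b) is immediate for Problem I and for projections. In the $x$-subproblem of Problem II, the normal $\nu=(\lambda_1,\pi)$ satisfies

$$
\nu_1+H_{11}z_1+H_{12}\nu_2=q_1,\qquad z_2+H_{21}z_1+H_{22}\nu_2=q_2 .
$$

Equivalently $\nu=a-Gz$, where

$$
a=\begin{pmatrix}q_1-H_{12}H_{22}^{-1}q_2\\H_{22}^{-1}q_2\end{pmatrix},\qquad
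G=\begin{pmatrix}H_{11}-H_{12}H_{22}^{-1}H_{21}&-H_{12}H_{22}^{-1}\\H_{22}^{-1}H_{21}&H_{22}^{-1}\end{pmatrix}.
$$

The off-diagonal part of $G$ is skew and both diagonal blocks are $\succeq R^{-1}I$, so (10) holds. The $y$-subproblem gives the same system for $\nu=-(\lambda_1,\pi)$, with the signs of $H_{12}$, $H_{21}$ and $q_1$ reversed. ∎

We now construct the polyhedra. Let $\sigma^1,\dots,\sigma^N\in\mathbb R^L$, $N\ge2$, be positive vectors such that

$$
\frac1L\sum_{i=1}^L\frac{\sigma_i^t}{\sigma_i^s}\ge K\qquad\text{whenever }s\ne t. \tag{11}
$$

Let $D_s$ be the block penalty with entries $\beta_i=(\sigma_i^s)^2$. Choose an even integer $n\ge2$ with $20n\le K$, and put

$$
\psi(\xi)=\min_t(\sigma^t)^T\xi,\qquad\bar\sigma=\max_t\mathbf 1^T\sigma^t,\qquad\theta=\frac1{KL\bar\sigma},\qquad c_j=2-\frac jn .
$$

The function $\psi$ on $\mathbb R^L$ is concave, positively homogeneous and nondecreasing. None of these data depends on $d$.

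Let $d>2n$. A *frame* consists of $2n$ orthonormal vectors $e_{ji},e'_{ji}$ $(1\le j\le n)$ in each block $i$. The vectors with first index $j$ form *layer* $j$. For $z\in\mathbb R^{Ld}$ define

$$
u_j=(e_{ji}^Tz)_{i=1}^L,\qquad v_j=((e'_{ji})^Tz)_{i=1}^L,\qquad h_j=\sum_{k=1}^j\psi(u_k),\qquad h_0=0 .
$$

We write $z=(u,v,z^\perp)$, where $z^\perp$ is the component orthogonal to the frame. This decomposition is orthogonal in the norm of every block penalty.

For $\tau\ge0$, let $C(\tau)$ be the set of all $z$ such that, for $j=1,\dots,n$,

$$
\psi(u_j)+\psi(v_j)+2h_{j-1}\ge\tau c_j,\qquad u_j\ge-\theta h_{j-1}\mathbf 1,\qquad v_j\ge-\theta h_{j-1}\mathbf 1. \tag{12}
$$

Concavity and homogeneity give $C(\tau)+C(0)\subset C(\tau)$, and $C(\tau)=\tau C(1)$ for $\tau>0$.

Let $\xi^s\in\mathbb R^L$ have the entries $4/(KL\sigma_i^s)$. Let $\zeta^s$ be the point with $u=0$, $z^\perp=0$ and $v_j=\xi^s$ for all $j$. Define

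$$
P_0=C(1),\qquad P_s=\{\alpha\zeta^s+z'\mid0\le\alpha\le1,\ z'\in C(1-\alpha)\}\quad(1\le s\le N).
$$

For $0\le s\le N$, let $Q_s$ be the image of $P_s$ under the reflection $u\mapsto-u$. Since $\psi$ is a minimum of finitely many linear functions, all these sets are polyhedra.

The pair $(P_0,Q_0)$ will turn out to be hard for every penalty. The next lemma shows that adding the single point $\zeta^s$ makes it easy for $D_s$.

**Lemma 2.** *For $1\le s\le N$, the penalty $D_s$ is good for Problem I with the pair $(P_s,Q_s)$. Moreover, $P_s\cap Q_s=\{z\in P_s\mid u=0\}$.*

*Proof.* Write $D=D_s$. Let $\mathcal U$ be the cone of all $u$ that satisfy the second inequality of (12) for every $j$. Points of $P_s$ have $u\in\mathcal U$, and points of $Q_s$ have $-u\in\mathcal U$.

For $u\in\mathcal U$, induction on $j$ gives $h_j\ge(1-\theta\bar\sigma)h_{j-1}\ge0$. Since $n\theta\bar\sigma\le\frac12$, we obtain

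$$
0\le h_j\le2h_n,\qquad h_n\le\sum_j(\sigma^s)^Tu_j\le\sqrt{nL}\,\|u\|_D. \tag{13}
$$

The vector $\mathbf 1\in\mathbb R^{nL}$ satisfies $\|\mathbf 1\|_D\le\sqrt n\,\bar\sigma$, and $\|\zeta^s\|_D=4\sqrt n/(K\sqrt L)$. Using $20n\le K$, it follows that

$$
2\theta h_n\|\mathbf 1\|_D\le\tfrac1{10}\|u\|_D,\qquad4h_n\|\zeta^s\|_D\le\tfrac45\|u\|_D. \tag{14}
$$

We first move a point $z=\alpha\zeta^s+z'\in P_s$ into the intersection. By (12) and (13),

$$
\psi(v'_j)\ge(1-\alpha)c_j-4h_n,\qquad v''_j:=v'_j+2\theta h_n\mathbf 1\ge0 .
$$

Put $\alpha'=\min\{1,\alpha+4h_n\}$. Since $c_j\ge1$ and $\psi(v''_j)\ge\max\{0,\psi(v'_j)\}$, we have $\psi(v''_j)\ge(1-\alpha')c_j$. Hence $z^*=\alpha'\zeta^s+(0,v'',z^\perp)$ lies in $P_s$. Its $u$-part is zero, so it also lies in $Q_s$. By (14), the $v$-parts of $z$ and $z^*$ differ by at most $\|u\|_D$ in the $D$-norm. Therefore

$$
\|z-z^*\|_D^2\le2\|u\|_D^2. \tag{15}
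$$

By reflection, every $z\in Q_s$ has such a point $z^*$ as well.

Now take $w=(z,\lambda)\in\mathcal G$ and $\hat w=(\hat z,\hat\lambda)\in\mathcal F$, so that $-u,\hat u\in\mathcal U$. By (12)–(14), the negative part of any vector of $\mathcal U$ has at most one tenth of the $D$-norm of that vector. Hence $(-u)^TD\hat u\ge-\frac15\|u\|_D\|\hat u\|_D$, and

$$
\|\hat u-u\|_D^2\ge\|u\|_D^2+\|\hat u\|_D^2-\tfrac25\|u\|_D\|\hat u\|_D\ge\tfrac12\|u\|_D^2 .
$$

The case $z=\hat z$ proves the formula for $P_s\cap Q_s$. In general, (15) gives $\|z-z^*\|_D\le2\|z-\hat z\|_D$.

It remains to treat the multiplier $\lambda=(\lambda_u,\lambda_v,\lambda^\perp)$. By (13), every vector whose $u$-part is in $\mathcal U$ and whose $v$-part is nonnegative lies in $C(0)$. It is therefore a recession direction of $P_s$, and its reflection is a recession direction of $Q_s$. Since $\hat\lambda\in\mathcal N_{P_s}(\hat z)$ and $-\lambda\in\mathcal N_{Q_s}(z)$, we get

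$$
\hat\lambda_v\le0,\qquad\lambda_v\ge0,\qquad\lambda^\perp=0,\qquad\lambda_u^T\tilde u\le0\quad\forall\tilde u\in\mathcal U .
$$

Put $\lambda^*=(\lambda_u,0,0)$. The linear function defined by $\lambda^*$ is nonpositive on $P_s$, nonnegative on $Q_s$ and zero at $z^*$. Thus $(z^*,\lambda^*)\in\mathcal S$. The signs of $\lambda_v$ and $\hat\lambda_v$ give

$$
\|\lambda-\lambda^*\|_{D^{-1}}=\|\lambda_v\|_{D^{-1}}\le\|\lambda-\hat\lambda\|_{D^{-1}} .
$$

The estimates for $z$ and $\lambda$ together yield (6). ∎

Next we show that the added point is hard to detect.

**Lemma 3.** *The answer to any inquiry about $P_0$ is also the answer for $P_s$, for all $s\in\{1,\dots,N\}$ with at most one exception. The same holds for $Q_0$ and $Q_s$.*

*Proof.* Let $s\ne s'$. Each index $t$ differs from at least one of them, so (11) gives $(\sigma^t)^T(\xi^s+\xi^{s'})/2\ge2\ge c_j$. Consequently

$$
\tfrac12(\zeta^s+\zeta^{s'})\in P_0\cap Q_0. \tag{16}
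$$

Let $z$ be the answer for $P_0$, and put $\nu=a-Gz$. Then $\nu^Tz'\le\tau\,\nu^Tz$ for all $z'\in C(\tau)$. For $\tau>0$ this follows by scaling, and for $\tau=0$ it follows from $z+C(0)\subset P_0$. So if $\nu^T\zeta^s\le\nu^Tz$, then $\nu\in\mathcal N_{P_s}(z)$ and $z$ is the answer for $P_s$.

If the inequality $\nu^T\zeta^s\le\nu^Tz$ failed for two indices, it would fail at the midpoint (16), contradicting $\nu\in\mathcal N_{P_0}(z)$. The statement for $Q_0$ follows by reflection. ∎

Finally, a successful output must have a substantial component in the later layers.

**Lemma 4.** *There is a $\mu>0$, independent of $d$ and of the frame, with the following property. If $w=(z,\lambda)$ and $\|v_j\|\le\mu$ for all $j>n/2$, then $\operatorname{dist}(w,\mathcal S)>\frac14\operatorname{dist}(0,\mathcal S)$ in Problem I for each pair $(P_s,Q_s)$ with $s\ge1$.*

*Proof.* Let

$$
\mu_s=\min\{\|\alpha\xi^s+\xi\|\mid0\le\alpha\le1,\ \xi\ge0,\ \psi(\xi)\ge1-\alpha\}.
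$$

The minimum is attained, and it is positive because $\alpha=0$, $\xi=0$ is not admissible. By Lemma 2 and (12), every point of $P_s\cap Q_s$ has $\|v_j\|\ge\mu_s$ for all $j$.

For a minimizer $(\alpha,\xi)$, the point with $u=0$, $z^\perp=0$ and $v_j=\alpha\xi^s+2\xi$ for all $j$ lies in $P_s\cap Q_s$. Paired with the multiplier $0$, it shows that $\operatorname{dist}(0,\mathcal S)\le2\mu_s\sqrt n$. With $\mu=\frac14\min_s\mu_s$ we obtain

$$
\operatorname{dist}(w,\mathcal S)\ge\tfrac34\mu_s\sqrt{n/2}>\tfrac12\mu_s\sqrt n\ge\tfrac14\operatorname{dist}(0,\mathcal S).\qquad∎
$$

## 4. The Main Theorem and the Complexity Bounds

Fix a bounded method with $T\ge1$ calls, and let $n=8T$. On the pairs $(P_s,Q_s)$ with $s\ge1$ we have $\operatorname{dist}(0,\mathcal S)\le\max_s\|\zeta^s\|$. Hence one bound $R$ serves for all $s$, all $d$ and all frames.

Replacing any call or output that violates this bound by a fixed admissible one changes nothing on these problems. We may therefore assume that the method is defined, and obeys the bound, for every sequence of answers. By Lemma 1 we regard it, in both problems, as a method that makes $T$ inquiries satisfying (10) and outputs a pair for Problem I.

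The constraints (12) of layer $j$ are symmetric in $u_j$ and $v_j$. The next lemma uses this symmetry to limit the progress of an inquiry, whatever its matrix $G$.

**Lemma 5.** *Choose the frame uniformly at random, independently in each block and independently of the seed. For all sufficiently large $d$, with probability at least $3/4$ the output on $(P_0,Q_0)$ satisfies $\|v_j\|\le\mu$ for all $j>4T$.*

*Proof.* Let $P^{(j)}\supset P_0$ be defined by the constraints (12) of layers $1,\dots,j$ with $\tau=1$, and let $Q^{(j)}$ be its reflection. Let $\mathcal E_j$ be the $\sigma$-field generated by the seed and these layers.

We simulate the method in stages $j=1,\dots,4T$. At stage $j$, if an inquiry about $P_0$ is pending, compute its answer $z^{[j]}$ for $P^{(j)}$. If

$$
\psi(u_j)\ge\psi(v_j)\quad\text{at }z^{[j]}, \tag{17}
$$

pass $z^{[j]}$ to the method. Otherwise leave the inquiry pending. Inquiries about $Q_0$ are treated in the same way, with $Q^{(j)}$ and $-u$ in place of $P^{(j)}$ and $u$. The inquiry pending at stage $j$ is $\mathcal E_{j-1}$-measurable, and $z^{[j]}$ is $\mathcal E_j$-measurable.

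*The simulation usually finishes.* Given $\mathcal E_{j-1}$, the law of layer $j$ is invariant under exchanging $e_{ji}$ and $e'_{ji}$ for all $i$. This exchange leaves the set $P^{(j)}$, and hence the point $z^{[j]}$, unchanged. It exchanges the coordinates $u_j$ and $v_j$ of that point. Thus (17) has conditional probability at least $1/2$. For $Q^{(j)}$, use the map $(e_{ji},e'_{ji})\mapsto(-e'_{ji},-e_{ji})$ instead.

Let $X_j=1$ if stage $j$ passes an answer or has no pending inquiry, and let $X_j=0$ otherwise. If some inquiry remains unanswered at the end, then $\sum_jX_j\le T-1$. By the Azuma–Hoeffding inequality, this has probability at most

$$
\exp\big(-2(T+1)^2/(4T)\big)\le e^{-2}.
$$

*Coordinates in later layers are small.* The point $\bar z=(\zeta^1+\zeta^2)/2$ lies in all the sets $P^{(j)}$ and $Q^{(j)}$ by (16). For $z=z^{[j]}$, the definition of an answer and (10) give

$$
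\|z-\bar z\|^2/R_1\le(z-\bar z)^TG(z-\bar z)\le(z-\bar z)^T(a-G\bar z).
$$

Hence all the points $z^{[j]}$ and the output have norm at most some $R_2$ independent of $d$.

Given $\mathcal E_j$, each frame vector $e$ of a later layer is uniform on the unit sphere of a subspace of dimension at least $d-2n$. Therefore

$$
\Pr\big(|e^Tz^{[j]}|>\delta\big)\le\frac{R_2^2}{\delta^2(d-2n)}\qquad\text{for every }\delta>0 .
$$

The output of a finished simulation is $\mathcal E_{4T}$-measurable, so the same estimate holds for it in the layers after $4T$. The number of these events does not depend on $d$.

Consequently, for fixed $\delta$ and large $d$, with probability at least $3/4$ the simulation finishes and all these coordinates have absolute value at most $\delta$. We work on this event.

*The simulated answers are correct.* Suppose that $z^{[j]}$ was passed as an answer about $P_0$. By (12) and (17),

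$$
2h_j\ge\psi(u_j)+\psi(v_j)+2h_{j-1}\ge c_j\ge1 .
$$

If the coordinates in the layers after $j$ were zero, each of these layers would satisfy the first inequality of (12) with slack at least $1/n$. It would satisfy the other two with slack at least $\theta/2$. Coordinates of size at most $\delta$ change these slacks by at most $2n\bar\sigma\delta$ and $(1+\theta n\bar\sigma)\delta$, respectively.

Choose $\delta$, independently of $d$, so small that both slacks stay nonnegative and $\sqrt L\,\delta\le\mu$. Then $z^{[j]}\in P_0\subset P^{(j)}$, so $z^{[j]}$ is the true answer for $P_0$. The same argument applies to $Q_0$. By induction over the inquiries, the simulation coincides with the true run, and its output has the asserted property. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $T\ge1$, and let (11) hold with $N\ge4T$ and $K\ge160T$. Consider any bounded, possibly randomized, method with $T$ calls for Problem I, or for Problem II if $L$ is even. For every sufficiently large $d$ there are a frame and an index $s$ such that $D_s$ is good for Problem I with the pair $(P_s,Q_s)$, while the method succeeds on this pair with probability at most $1/2$.*

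*Proof.* The choice $n=8T$ satisfies $20n\le K$, so $D_s$ is good for $(P_s,Q_s)$ by Lemma 2. Draw the frame as in Lemma 5, and draw $s$ uniformly and independently.

The run on $(P_0,Q_0)$ does not depend on $s$. By Lemma 3, its $T$ inquiries have at most $T$ exceptional indices in total. Thus, with probability at least $1-T/N\ge3/4$, the run on $(P_s,Q_s)$ is identical to it.

Combining this with Lemmas 4 and 5, the method fails on $(P_s,Q_s)$ with probability at least $1/2$. By averaging, the same holds for some fixed frame and some fixed $s$. ∎

It remains to place many separated penalties in $\mathcal D(l,p)$.

**Theorem 2.** *Let $l\ge1$, $m\ge2$ and $T\ge1$ be integers, and let $p\ge1$. In each of the following cases, every bounded randomized method with $T$ calls fails with probability at least $1/2$ on some problem of the stated type that satisfies Assumptions A and B and has blocks of sufficiently large dimension.*

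*(a) Affine monotone variational inequalities, if*
$$
T\le\min\Big\{\frac{m^l}4,\ \frac{10^{p/(m-1)}}{320\,l}\Big\}.
$$

*(b) Linear feasibility problems, if*
$$
T\le\min\Big\{\frac{m^{l-1}}{4l},\ \frac{10^{p/(m-1)}}{160\,l}\Big\}.
$$

*(c) Linear feasibility problems, if $l\ge150p$ and $T\le10^p/1280$.*

*In particular, for fixed $l$ and $p\to\infty$, these methods need $\Omega((p/\log p)^l)$ calls for the problems in (a) and $\Omega((p/\log p)^{l-1})$ calls for those in (b).*

*Proof.* Put $\omega=10^{p/(m-1)}$. Consider the $m^l$ vectors with entries $\sigma_i=10^{-p/2}\omega^{k_i}$, where $k_i\in\{0,\dots,m-1\}$. Their squared entries lie in $[10^{-p},10^p]$.

(a) Extend each vector to $(\sigma_1,\dots,\sigma_l,\sigma_1^{-1},\dots,\sigma_l^{-1})$. Of two different extended vectors, each exceeds the other by a factor of at least $\omega$ in some entry. So (11) holds with $L=2l$, $N=m^l$ and $K=\omega/(2l)$. Apply Theorem 1 to Problem II and use Lemma 1(a).

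(b) The sum $\sum_ik_i$ takes at most $lm$ values. Hence at least $m^{l-1}/l$ of the vectors have the same sum. Of two such vectors, each again exceeds the other by a factor of at least $\omega$ in some entry. Apply Theorem 1 to Problem I with $K=\omega/l$.

(c) Draw $N=4T\le10^p$ vectors independently and uniformly from $\{10^{-p/2},10^{p/2}\}^l$. For $s\ne t$, the number of indices $i$ with $\sigma_i^t/\sigma_i^s=10^p$ is binomial with parameters $l$ and $1/4$. By Hoeffding's inequality, it is below $l/8$ with probability at most $e^{-l/32}$. Since $N^2e^{-l/32}\le10^{2p}e^{-150p/32}<1$, some choice satisfies (11) with $K=10^p/8\ge160T$. Apply Theorem 1 to Problem I.

For the last assertion take $m=\lfloor p/(l\log_{10}p)\rfloor$, so that $\omega\ge p^l$. ∎

**Remark 3.** Take $l=75$ and $p=10$, the values in the last column of Table 2 of [5]. Part (b) with $m=2$ shows that 800,000 calls do not suffice in the worst case. On the same problems, the good fixed penalty succeeds in fewer than 400 iterations, by (9) and Remark 2.

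**Remark 4.** Boundedness of the method can be dropped if the fixed penalty is only required to satisfy (9) from the starting point $0$. Intersect all the sets with a Euclidean ball about $0$ whose radius is large but independent of $d$. By (8), the iterates for the good fixed penalty and their nearest solutions stay inside the ball, so (9) is unaffected.

All answers are now bounded automatically. Projecting the $z$-part of the output onto the ball does not increase its distance to the intersection. Thus Lemmas 4 and 5 apply to the projected output without (10).

In Lemma 3, the points (16) are interior to the ball. Hence $\nu$ is the sum of a normal of $P_0$ and a normal of the ball, and the argument applies to the first summand. The lower bounds therefore hold for all randomized methods on these compact convex sets.

## 5. A Strategy That Attains the Exponents

We show that the exponents in Theorem 2 cannot be increased, and that they are attained within the framework (2)–(5). The rule below tests whether the residual contracts. For a scalar penalty, a test of this kind was used by Bartels and Milicevic [1].

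Consider the block penalties with entries $\beta_i=2^{k_i}$, where the $k_i$ are integers with $|k_i|\le\lceil p\log_210\rceil$. Their number is $M\le(10p)^l$. List them, by sweeping the grid back and forth, so that consecutive penalties differ by a factor 2 in one block.

**A grid strategy for the penalty matrix.** Take $\gamma=1$ and $w^0=0$, and start with the first penalty of the list. Divide the iterations $k\ge1$ into rounds of 64. If the last residual $\rho_k$ of a round exceeds half the first, move to the next penalty of the list. Otherwise keep the current one.

**Theorem 3.** *Let Assumptions A and B hold, and let $0<\varepsilon<1$.*

*(a) MADM with the grid strategy satisfies (5) with $\eta_k\in\{0,1\}$. It reaches $\operatorname{dist}(w^k,\mathcal S)\le\varepsilon\operatorname{dist}(0,\mathcal S)$ in $O((10p)^l+\log(1/\varepsilon))$ iterations.*

*(b) If $f=g=0$ and $l\ge2$, the same strategy on a grid of ratios needs $O((20p)^{l-1}+\log(1/\varepsilon))$ iterations.*

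*(c) A bounded deterministic method that uses only $H=I$ succeeds with $O(10^p)$ calls.*

*All implied constants are absolute.*

*Proof.* (a) Let $k\ge1$. If $H_{k+1}=H_k$, then by (7) both iterations apply the nonexpansive map $\frac12(I+\Phi\Psi)$ to $w_-$. Since $\rho_k=2\|w^{k+1}_--w^k_-\|$, we get $\rho_{k+1}\le\rho_k$.

For every $w'\in\mathcal F$,

$$
\rho_k\le\|w^k_--w'_-\|+\|\Phi(w'_+)-\Phi(w^k_+)\|\le\sqrt2\,\|w^k-w'\|_{H_k}.
$$

So $\rho_k$ lies between $\operatorname{dist}_{H_k}(w^k,\mathcal F)$ and $\sqrt2$ times this distance. A move along the list changes the norm by a factor of at most $\sqrt2$. Comparing with the residual that the unchanged penalty would give, we obtain $\rho_{k+1}\le2\rho_k$ after a move.

Some penalty $H$ of the list is within a factor $\sqrt2$ of the good penalty in every block. It satisfies (6) with the constant $2\sqrt2$. Summing (8) over a round that uses $H$ gives

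$$
32\rho_{\rm last}^2\le\operatorname{dist}_H^2(w^{\rm first},\mathcal S)\le8\rho_{\rm first}^2 .
$$

Hence the strategy never moves beyond $H$. It makes fewer than $M$ moves, and (5) holds with $\eta_k=1$ at the moves and $\eta_k=0$ elsewhere.

A round without a move halves the residual, and a round with a move at most doubles it. After $E$ rounds, therefore, $\rho_k\le2^{2M-E}\rho_1$. By (8), $\rho_1\le\sqrt2\operatorname{dist}_{H_0}(0,\mathcal S)$. All the norms involved are within a factor $10^{O(p)}$ of the Euclidean norm, so (6) gives

$$
\operatorname{dist}(w^k,\mathcal S)\le10^{O(p)}\,2^{2M-E}\operatorname{dist}(0,\mathcal S).
$$

Thus $E=O(M+p+\log(1/\varepsilon))$ rounds suffice.

(b) If $f=g=0$, then $\mathcal F$, $\mathcal G$ and $\mathcal S$ are invariant under multiplying $\lambda$ by a positive number. Since $\|(z,\lambda)\|_{\alpha D}^2=\alpha\|(z,\lambda/\alpha)\|_D^2$, every positive multiple of a good penalty is good. We may therefore fix $\beta_l=1$ and search for the other entries in $[10^{-2p},10^{2p}]$. The proof of (a) applies with $M\le(20p)^{l-1}$.

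(c) We use Lieder's theorem [10]: if $J$ is nonexpansive with a fixed point $\chi^*$, then the iteration $\chi^{k+1}=\frac1{k+2}\chi^0+\frac{k+1}{k+2}J(\chi^k)$ satisfies

$$
\|\chi^k-J(\chi^k)\|\le\frac{2\|\chi^0-\chi^*\|}{k+1}.
$$

Take $H=I$, $J=\Phi\Psi$ and $\chi^0=0$. For each $w^*\in\mathcal S$, the vector $w^*_-$ is a fixed point of $J$. Let $w\in\mathcal G$ be the point with $w_-=\chi^k$, and let $\hat w\in\mathcal F$ be the point with $\hat w_+=w_+$. By (6) and Remark 2,

$$
\operatorname{dist}(w,\mathcal S)\le2\cdot10^p\|w-\hat w\|\le\frac{4\cdot10^p}{k+1}\operatorname{dist}(0,\mathcal S).
$$

Each evaluation of $J$ costs two calls, and $k+1\ge16\cdot10^p$ suffices. ∎

**Conclusion.** The insensitivity observed in [5] cannot be turned into a dimension-free guarantee polynomial in $l$ and $p$, even when a fixed block penalty converges globally at an absolute linear rate. Under Assumptions A and B, the worst-case cost of the best bounded randomized method is $p^{l-o(1)}$ for fixed $l$. For linear feasibility problems with $l\ge2$ it is $p^{l-1-o(1)}$, and for $l\ge150p$ it is $\Theta(10^p)$.

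For fixed $l$, a factor of order at most $(\log p)^l$ remains between our lower and upper bounds. Our examples have coupled blocks of large dimension and non-unique solutions, so they do not exclude better guarantees for special classes such as the Fermat–Weber problems of [5].
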